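# The Optimal Approximation Ratio for Large-scale Subset Selection under Monotone Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subset selection algorithms rely on detecting gains of about $1/k$ of the optimum, where $k$ is the budget. If the objective is reported with limited precision, such gains are invisible, and repeated evaluation does not reveal them. We study *monotone noise*, under which evaluations have relative error at most $\epsilon$ and a better subset never has a smaller expected evaluation. This model includes rounding, and it requires no margin between distinct values. For submodular objectives and large $k$, we determine the optimal approximation ratio exactly, as a function of $\epsilon$, the number $m$ of machines and the exponent $c$ of the evaluation budget $n^c$. As $\epsilon\to0$, the ratio tends to $1-e^{-c/(c+1)}$. A new algorithm, DLC, attains it on any partition of the data in $O(\log k)$ rounds, and no number of rounds can improve on it. For non-submodular objectives with submodularity ratios $\alpha$ and $\gamma$, where $\gamma$ and $\epsilon$ are fixed, the optimal ratio is $\Theta(\alpha+k^{\gamma-1})$ on one machine and $\Theta(\alpha/m+1/k)$ on $m\ge2$ machines.**

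***Index Terms*—Subset selection, large-scale, noise, limited precision, distributed algorithms, query complexity, theoretical analyses.**

## I. Introduction

Choosing seed users in a network, locations for sensors or variables for a regression are all instances of *subset selection*:

$$\arg\max_{S\subseteq V} f(S)\quad s.t.\quad |S|\le k, \tag{1}$$

where $V$ has $n$ items and $f$ is monotone. The greedy algorithm has approximation ratio $1-1/e$ for submodular $f$, which is optimal [12], [13], and $1-e^{-\gamma}$ for submodularity ratio $\gamma$ [3]. The Pareto optimization algorithm POSS has the same guarantee [17].

Applications add two difficulties: the items may be spread over $m$ machines, and only a noisy value $F(S)\in(1\pm\epsilon)f(S)$ may be available. The algorithm DPOSS [15] addresses the first and PONSS [16] the second. Qian [14] combined them into the two-round algorithm DPONSS, with guarantee

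$$\frac{1-\epsilon}{1+\epsilon}\,(1-e^{-\gamma})\max\left\{\frac{\alpha}{m},\frac{\gamma}{k}\right\}, \tag{2}$$

where $\alpha$ is a second submodularity ratio. The proof assumes a *margin*: $f(S)>f(S')$ must imply $\Pr(F(S)>F(S'))\ge 1/2+\delta$. The running time bound is polynomial only if $\delta$ is bounded away from zero. The oracle must therefore resolve every difference in value, however small. An oracle that rounds to three significant digits does not.

Other results also leave such an oracle uncovered. Under arbitrary bounded noise, the greedy ratio is $\Omega(1/(1+k\epsilon))$, and for constant $\epsilon$ no polynomial number of evaluations gives a constant ratio [6], [8]. The ratio $1-1/e$ can be recovered when the multipliers $F(S)/f(S)$ are independent and identically distributed (i.i.d.), even if they persist across evaluations [2], [6]. Exact comparisons have recently been shown to support the continuous greedy method [20]. Rounding errors, however, are biased and dependent, and they turn close comparisons into ties. To our knowledge, no constant ratio was known for a rounded submodular objective, even on one machine.

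This paper assumes only that $\mathbb E[F(S)]$ is a non-decreasing function of $f(S)$, and asks what the best algorithm can achieve. For an integer $c\ge1$, put

$$\lambda=\frac{1+\epsilon}{1-\epsilon},\qquad \kappa=\frac{c}{c+1},\qquad Z_\lambda(u)=\sum_{r\ge1}\frac{1-\lambda^{-1}}{1-\lambda^{-r}}\,u^r,$$

and $\Phi_\lambda(u)=u+(1-u)(\kappa-Z_\lambda(u))$. For submodular $f$ and large $k$, the answer is

$$\rho=\min\left\{\frac{1}{1+m(\lambda-1)},\ \inf_{0\le u<1}\Phi_\lambda(u)\right\}. \tag{3}$$

The second term lies between $(1-e^{-\lambda\kappa})/\lambda$ and $1-e^{-\kappa}$.

We first prove that machines holding about $n/m$ items cannot exceed $\rho$ with $o((n/k^2)^{c+1})$ evaluations, however they communicate (Theorem 1). Next, we give an algorithm that approaches $\rho$ with $n^c\,\mathrm{poly}(k,\log n)$ evaluations (Theorem 2). Three consequences follow.

1) A precision independent of $k$ suffices to approach $1-1/e$.
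2) Distribution costs nothing while $m(\lambda-1)\le 1/(e-1)$. For large $m$, noise and distribution together force a ratio of order $1/(m\epsilon)$. Without noise, a constant number of rounds with redistribution approaches $1-1/e$ [1].
3) The second term of Eq. (3) is a step function of the exponent of the evaluation budget. For any fixed $\epsilon>0$, a budget of $n^{2-\Omega(1)}\mathrm{poly}(k)$ cannot beat $1-e^{-1/2}\approx0.393$. With exact values, linearly many evaluations approach $1-1/e$ [10].

Finally, we determine the order of the optimal ratio for non-submodular objectives (Theorems 3 and 4). For $m\ge2$, the order in Eq. (2) is attainable without a margin, and it is then best possible.

Section II gives the models. Sections III and IV contain the impossibility result and the algorithm. Section V treats non-submodular objectives, and Section VI concludes.

## II. Preliminaries

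### A. Subset Selection

Throughout, $f$ is monotone and $f(\emptyset)=0$. Write $f(X\mid S)=f(S\cup X)-f(S)$ and $[r]=\{1,\dots,r\}$. Let $O$ be an optimal solution of Eq. (1), with value $\mathrm{OPT}>0$. The ratio of an algorithm with output $S$ is $\mathbb E[f(S)]/\mathrm{OPT}$.

**Definition 1** (Submodularity Ratios [3], [19])**.** *The function $f$ has ratios $(\alpha,\gamma)$ if*

1) *$f(v\mid S)\ge\alpha f(v\mid S')$ for all $S\subseteq S'$ and $v\notin S'$;*
2) *$\sum_{v\in X}f(v\mid S)\ge\gamma f(X\mid S)$ for all disjoint $S,X$.*

*It is submodular if it has ratios $(1,1)$.*

Here condition 2) concerns sets of all sizes, whereas Eq. (2) needs it only for sets of size at most $k$. Both conditions are preserved by sums and by truncation $f\mapsto\min\{f,t\}$. We will repeatedly use a standard sampling inequality (cf. [5]).

**Lemma 1.** *Let $f$ be submodular, and let $X$ be the disjoint union of possibly empty sets $X_1,\dots,X_r$. Let $X'$ be the union of $s$ of them, chosen uniformly at random. For every $A$,*

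$$\mathbb E[f(A\cup X')]\ge(1-s/r)f(A)+(s/r)f(A\cup X).$$

*Proof.* Add the $X_i$ to $A$ in uniformly random order. By submodularity, the expected increments are non-increasing. □

### B. Large-scale Subset Selection

The ground set is partitioned arbitrarily into $V_1,\dots,V_m$, and machine $i$ stores $V_i$. In one *round*, a coordinator broadcasts a set $W$ of items. Machine $i$ then evaluates subsets of $V_i\cup W$ and returns some items. Our algorithms keep $|W|$ polynomial in $k$, so under a balanced partition they evaluate sets of size at most $n/m+k^{O(1)}$.

### C. Noisy Subset Selection

Each evaluation of $S$ returns a fresh sample of a random variable $F(S)$, which may be deterministic. Let $\mu(S)=\mathbb E[F(S)]$.

**Definition 2** (Monotone Noise)**.** *The noise is monotone with level $\epsilon\in(0,1)$ if $(1-\epsilon)f(S)\le F(S)\le(1+\epsilon)f(S)$ always holds, and $f(S)\ge f(S')$ implies $\mu(S)\ge\mu(S')$.*

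Algorithms know $\epsilon$ and nothing else about the noise. The definition allows i.i.d. multipliers, an unknown monotone bias and ties. It is formally incomparable with the margin assumption. Our impossibility results need only the following special case.

**Definition 3** (Rounding)**.** *Let $0<\theta_0<\theta_1<\cdots$ be unbounded, with $\theta_{j+1}\le\lambda\theta_j$. Suppose $f(S)\ge\theta_0$ for all $S\neq\emptyset$. Rounding to this grid returns $F(\emptyset)=0$, and $F(S)=(1+\epsilon)\theta_j$ when $\theta_j\le f(S)<\theta_{j+1}$.*

Since $(1+\epsilon)/\lambda=1-\epsilon$, rounding is monotone noise with level $\epsilon$.

### D. Large-scale Noisy Subset Selection

Both directions of the main result concern the values at which an oracle changes its answer. We measure value in units of OPT.

**Definition 4** (Ladder)**.** *A ladder $\Theta$ is a sequence $0\le\theta_0\le\dots\le\theta_b<1$. Its costs are*

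$$z_j=\sum_{i=1}^{j}\frac{\theta_i-\theta_{i-1}}{1-\theta_i},\qquad 0\le j\le b.$$

*Its curve $g_\Theta$ interpolates the points $(z_j,\theta_j)$ linearly, and equals $\theta_b$ beyond $z_b$.*

The curve has slope $1-\theta_j$ on $[z_{j-1},z_j]$, so it is non-decreasing, concave and 1-Lipschitz.

The power series $Z_\lambda$ has $r$-th coefficient in $[1/r,1]$. Hence $Z_\lambda$ is convex on $[0,1)$, and continuous in $\lambda$ uniformly on compact subsets of $[0,1)$. Comparing coefficients gives

$$Z_\lambda(u)=Z_\lambda(u/\lambda)+\frac{u-u/\lambda}{1-u}. \tag{4}$$

**Lemma 2.** *Let $\Theta$ be a ladder.*

1) *If $\theta_j\le\lambda\theta_{j-1}$ for all $j\in[b]$ and $\kappa\le z_b$, then $g_\Theta(\kappa)\ge\Phi_\lambda(u)$ for some $u\in[0,\theta_b]$.*
2) *If $\theta_j=\lambda\theta_{j-1}$ for all $j\in[b]$, then $g_\Theta(\kappa)\le\Phi_\lambda(\theta_j)+Z_\lambda(\theta_0)$ for all $j\in[b]$.*

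*Proof.* 1) Let $u/\lambda\le p\le x\le u<1$. The left side below is convex in $p$. Evaluating it at $p=u/\lambda$ and $p=x$, and using Eq. (4), gives

$$Z_\lambda(p)+\frac{x-p}{1-u}\le\max\left\{Z_\lambda(u)-\frac{u-x}{1-u},\ Z_\lambda(x)\right\}. \tag{5}$$

Taking $x=u=\theta_j$ and $p=\theta_{j-1}$ shows by induction that $z_j\le Z_\lambda(\theta_j)$.

Now choose $j$ with $z_{j-1}\le\kappa\le z_j$. Put $x=g_\Theta(\kappa)$, $p=\theta_{j-1}$ and $u=\theta_j$. Then $\kappa=z_{j-1}+(x-p)/(1-u)$ is at most one of the two terms on the right of Eq. (5). The first case rearranges to $x\ge\Phi_\lambda(u)$, and the second to $x\ge\Phi_\lambda(x)$.

2) Concavity gives $g_\Theta(\kappa)\le\theta_j+(1-\theta_j)(\kappa-z_j)$. By Eq. (4), $z_j=Z_\lambda(\theta_j)-Z_\lambda(\theta_0)$. □

**Remark 1.** *We have $(1-e^{-\lambda\kappa})/\lambda\le\inf_u\Phi_\lambda(u)\le1-e^{-\kappa}$.*

For the upper bound, use $Z_\lambda(u)\ge-\ln(1-u)$ at $u=1-e^{-\kappa}$. For the lower bound, iterating Eq. (4) shows that $\lambda Z_\lambda(u/\lambda)$ is a lower Riemann sum for $\int_0^u dx/(1-x)$. Therefore

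$$\lambda\Phi_\lambda(u)=u+(1-u)\big(\lambda\kappa-\lambda Z_\lambda(u/\lambda)\big)\ge u+(1-u)\big(\lambda\kappa+\ln(1-u)\big)\ge1-e^{-\lambda\kappa}.$$

## III. Theoretical Analysis of Arbitrary Algorithms under Noise

Theorem 1 restricts only the number and the sizes of the evaluated sets. It thus allows unlimited rounds, and any redistribution or replication of items. The proof uses two lemmas. Lemma 3 is the usual hidden-set argument [8], [12]. Lemma 4 constructs an instance in which up to $c$ optimal items have exactly the same observable effect as equally many inferior items.

**Lemma 3.** *Let $O$ be a random set indexing instances $f_O$ with deterministic oracles $F_O$, and let $F_0$ not depend on $O$. Suppose that for each set $S$ that may be evaluated or output, the following holds with probability at least $1-p$: $F_O(S)=F_0(S)$, and $f_O(S)\le r\cdot\mathrm{OPT}$ if $|S|\le k$. Then every algorithm making at most $Q$ evaluations has ratio at most $r+(Q+1)p$ on some instance.*

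*Proof.* Fix the random bits and run the algorithm against $F_0$. This determines at most $Q+1$ sets, including the output, independently of $O$. With probability at least $1-(Q+1)p$, all of them have the stated property, and then the run against $F_O$ is identical. Average over $O$ and the random bits. □

**Lemma 4.** *Fix $m,c$, an integer $d\ge3$, a number $\eta>0$ and a strictly increasing ladder $\Theta$. Fix also $\theta_{b+1}>\theta_b+(1-\theta_b)/m$. Let $n=k^d$, and let the oracle reveal only which of $\theta_1,\dots,\theta_{b+1}$ are at most $f(S)$. Suppose an algorithm makes $o((n/k^2)^{c+1})$ evaluations, each on at most $(1/m+o(1))n$ items. For all large $k$, there is a submodular $f$ on which its ratio is at most $g_\Theta(\kappa)+\eta$. Moreover, $\mathrm{OPT}=1$ and $f(S)\ge\theta_0$ for $S\ne\emptyset$.*

*Proof.* Choose $\kappa'\in(\kappa,1)$ with $\kappa'-\kappa\le\eta/2$, and put $x_j=\lceil kz_j/\kappa'\rceil$. Let $h$ interpolate the points $(x_j,\theta_j)$, $0\le j\le b$, linearly, and be constant beyond $x_b$. Write its slope on $[x_{j-1},x_j]$ as $\kappa_j(1-\theta_j)/k$. Then $\kappa_j\to\kappa'$, so $h$ is concave for large $k$.

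Let $O$ be a uniformly random set of $k$ items. For $S\ne\emptyset$, put $x=|S\setminus O|$, $y=|S\cap O|$ and

$$f(S)=1-(1-h(x))(1-y/k).$$

Products of this form also appear in [9]. An item outside $O$ has gain $(h(x+1)-h(x))(1-y/k)$, and an item of $O$ has gain $(1-h(x))/k$. Both gains are non-negative and non-increasing in $x$ and $y$. Setting $f(\emptyset)=0$ only raises the gains at $\emptyset$. Thus $f$ is monotone and submodular, with $\mathrm{OPT}=f(O)=1$.

We claim that, for large $k$, $y\le c$ and $j\in[b]$,

$$f(S)\ge\theta_j\iff|S|\ge x_j. \tag{6}$$

If $x=x_j-r$ with $0\le r\le c+1$, then

$$1-f(S)=(1-\theta_j)(1+r\kappa_j/k)(1-y/k).$$

For $r=y$, the last two factors have product at most 1, since $\kappa_j\le1$. For $r=y+1$, their product exceeds 1 exactly when $(y+1)\kappa_j(1-y/k)>y$. This holds for large $k$, since $\kappa'>c/(c+1)\ge y/(y+1)$. Monotonicity in $x$ proves Eq. (6).

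If $|S|\ge x_b+k$, then $x\ge x_b$, so Eq. (6) holds for every $y$. Next, fix $\eta'>0$ with $\theta_b+(1-\theta_b)(1/m+\eta')<\theta_{b+1}$. Then $f(S)<\theta_{b+1}$ whenever $y\le(1/m+\eta')k$. The oracle's answer is therefore a fixed function of $|S|$ unless one of two events occurs.

- The set has $|S|<x_b+k=O(k)$ and $y\ge c+1$. This has probability at most $(|S|k/n)^{c+1}=O((k^2/n)^{c+1})$.
- The set has $y>(1/m+\eta')k$. This has probability $e^{-\Omega(k)}$, by Hoeffding's inequality for sampling without replacement [7].

Outside these events, a set with $|S|\le k$ has value at most $h(k)+c/k=g_\Theta(\kappa')+o(1)$. This is at most $g_\Theta(\kappa)+\eta/2+o(1)$. Lemma 3 applies with $(Q+1)p=o(1)$. □

**Theorem 1.** *Fix $\epsilon,m,c$, an integer $d\ge3$ and $\eta>0$, and let $n=k^d$. Suppose an algorithm makes $o((n/k^2)^{c+1})$ evaluations, each on at most $(1/m+o(1))n$ items. For all large $k$, its ratio is at most $\rho+\eta$ on some submodular objective under rounding with level $\epsilon$.*

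*Proof.* We apply Lemma 4 to grids $\theta_j=\theta_0\lambda^j$, once for each term of Eq. (3). In its proof, answers agree with a fixed oracle only when $f(S)<\theta_{b+1}$, so further grid points above $\theta_{b+1}$ do not affect the argument.

First take $b=0$, with $\theta_0$ slightly above $1/(1+m(\lambda-1))$. Then $\theta_1>\theta_0+(1-\theta_0)/m$, and $g_\Theta(\kappa)=\theta_0$.

Next take $u\in(0,1)$ that is not an integer power of $\lambda$, and set $\theta_0=u\lambda^{-j}$ with $j\ge1$. Choose $b$ with $\theta_b<1<\theta_{b+1}$. By Lemma 2, $g_\Theta(\kappa)\le\Phi_\lambda(u)+Z_\lambda(\theta_0)$. The last term tends to 0 as $j$ grows. The permitted values of $u$ are dense and $\Phi_\lambda$ is continuous, so this approaches $\inf_u\Phi_\lambda(u)$. □

## IV. The DLC Algorithm

Pareto optimization keeps a high-value solution for each size. Distributed Level-wise Compression (DLC) instead fixes a value level and reduces the size, which is observed without noise. It crosses the level using all the items of one machine, and then shrinks the set while staying above the level.

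DLC accesses $F$ through *tests*, which depend on a parameter $\sigma\in(0,1]$. Evaluate each singleton once, and let $v^*$ have the largest result $M$. Draw $\omega$ uniformly from $[0,1]$, and set

$$t_j=(M/\lambda)\,e^{\sigma(j-1-\omega)},\qquad 0\le j\le J=2+\lceil2\sigma^{-1}\ln(\lambda k)\rceil.$$

Test $j$ accepts $S$ if the average of $N=\Theta(k^6\log n)$ fresh evaluations is at least $t_j$. Shifting thresholds at random is a known way to stabilize rounding [18].

---

**Algorithm 1** Compress$(A,U,j)$

**Input**: a base set $A$, a pool $U$, a level $j$
**Parameter**: integers $L>c\ge1$
**Output**: a block $B\subseteq U\setminus A$ such that test $j$ accepted $A\cup B$, or failure
**Process**:

1. Let $B=U\setminus A$. If test $j$ rejects $A\cup B$, return failure.
2. If $|B|\le c$, return $B$.
3. Split $B$ into $q=\min\{|B|,L\}$ groups whose sizes differ by at most one.
4. For every union $D$ of $c+1$ groups and every $C\subseteq U\setminus A$ with $|C|\le c$, apply test $j$ to $A\cup(B\setminus D)\cup C$.
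5. If some choice is accepted, set $B=(B\setminus D)\cup C$ and go to line 2. Otherwise return $B$.

---

**Algorithm 2** DLC Algorithm

**Input**: a partition $V_1,\dots,V_m$, a noisy objective $F$, a budget $k\ge2$
**Parameter**: $c$ and $\sigma$, with $L=\lceil k/\sigma\rceil$, $\ell=\lceil1/\sigma\rceil$ and $T=\lceil\ell\ln\ell\rceil$
**Output**: a subset with at most $k$ items
**Process**:

1. Set up the tests, and let $A=\{v^*\}$.
2. For $j=1,\dots,J$, perform lines 3–6.
3. Each machine $i$ runs Compress$(A,V_i,j)$. If no result has at most $L$ items, return $A$. Otherwise let $B$ be the smallest result.
4. Repeat the following round $T$ times.
   - Split $B$ into $\ell$ parts whose sizes differ by at most one.
   - For each part $P$, each machine $i$ runs Compress$(A\cup(B\setminus P),V_i,j)$. A result $B'$ gives the candidate $(B\setminus P)\cup B'$.
   - Replace $B$ by the smallest candidate, if it is smaller than $B$.
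5. If $|A|+|B|\ge k$, return $A$ together with $k-|A|$ uniformly random items of $B$.
6. Set $A=A\cup B$.
7. Return $A$.

---

### A. Theoretical Analysis

Normalize $\mathrm{OPT}=1$, and put $\zeta=k^{-2}$ and $f_{\max}=\max_v f(\{v\})$. Call a test *sharp at $\theta$* in a run if it accepts every submitted set with $f(S)>\theta$ and rejects every submitted set with $f(S)<(1-\zeta)\theta$.

Lemma 5 shows that the tests are sharp at some unknown values. Lemma 6 analyzes one round, and Lemma 7 analyzes a whole run.

**Lemma 5.** *Fix $\epsilon$ and $\sigma$, and consider a run with $n^{O(1)}$ tests, with the constant in $N$ sufficiently large. With probability $1-o(1)$ as $k\to\infty$, there are $\theta_0\le\dots\le\theta_J$ such that*

1) *test $j$ is sharp at $\theta_j$, and $\theta_j\le\lambda e^\sigma\theta_{j-1}$, for all $j\in[J]$;*
2) *$f_{\max}/(\lambda e^\sigma)^2\le\theta_0\le f(\{v^*\})$ and $\theta_J\ge k^2f_{\max}$.*

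*Proof.* For $x\ge0$, define

$$\varphi(x)=\max\Big\{(1-\epsilon)x,\ \max_{S:f(S)\le x}\mu(S)\Big\}.$$

This function is non-decreasing, lies in $(1\pm\epsilon)x$, and satisfies $\varphi(f(S))=\mu(S)$. Its generalized inverse $\vartheta(t)=\inf\{x:\varphi(x)\ge t\}$ is non-decreasing, and

$$t/(1+\epsilon)\le\vartheta(t)\le t/(1-\epsilon). \tag{7}$$

Let $w=k^{-3}\le\sigma$ and $\theta_j=\vartheta(t_je^w)$. All the stated inequalities follow from Eq. (7) and $(1-\epsilon)f_{\max}\le M\le(1+\epsilon)f(\{v^*\})$. It remains to prove sharpness.

Since $0\le F(S)\le\lambda\mu(S)$, Hoeffding's inequality and a union bound show that, with probability $1-1/n$, every average is within a factor $e^{\pm w}$ of its mean. Test $j$ then accepts whenever $f(S)>\theta_j$, and accepts only if $f(S)\ge\vartheta(t_je^{-w})$.

Put $\chi(z)=\ln\vartheta(e^z)$ and $d_j=\chi(\ln t_j+w)-\chi(\ln t_j-w)\ge0$. Given $M$, the variable $\ln t_j$ is uniform on some interval $[a,a+\sigma]$. By Eq. (7),

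$$\mathbb E[d_j]=\frac1\sigma\int_{-w}^{w}\big(\chi(a+\sigma+s)-\chi(a+s)\big)\,ds\le\frac{2w}{\sigma}(\sigma+\ln\lambda).$$

By Markov's inequality, all $d_j$ are at most $\zeta$ with probability $1-O(Jw/\zeta)=1-o(1)$. In that case $\vartheta(t_je^{-w})\ge(1-\zeta)\theta_j$. □

For the rest of this section, $f$ is submodular. Put $R=k/c+m$ and $K=(c+1)R=k/\kappa+(c+1)m$.

**Lemma 6.** *Let test $j$ be sharp at $\theta<1$, and let $f(A)\ge\theta-\Delta$ with $\Delta>0$. Suppose*

$$H=1-\theta-(m-1)\Delta-R\zeta>0\quad\text{and}\quad K\Delta/H<L.$$

*Then, for some $i$, Compress$(A,V_i,j)$ returns a block of size at most $\max\{c,K\Delta/H\}$.*

*Proof.* Let $O_i=O\cap V_i$, $r_i=\lfloor|O_i|/c\rfloor+1$ and $G_i=f(A\cup O_i)-\theta-r_i\zeta$. Lemma 1 gives $\sum_if(A\cup O_i)\ge(m-1)f(A)+1$. Since $\sum_ir_i\le R$, we obtain $\sum_iG_i\ge H$. Hence some $i$ has $G_i/r_i\ge H/R>0$. For this machine, $f(A\cup V_i)>\theta$, so Compress does not fail.

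Let $B$ be its result, and suppose $|B|>c$. Put $p=(c+1)/q$, where $q$ is the number of groups in the last pass. By Lemma 1, some choice of $D$ leaves a set $S'=A\cup(B\setminus D)$ with

$$f(S')\ge(1-p)f(A\cup B)+pf(A)\ge\theta-\zeta-p\Delta.$$

Split $O_i\setminus A$ into $r_i$ sets of size at most $c$. By Lemma 1 again, one of them, $C$, satisfies

$$f(S'\cup C)\ge\Big(1-\frac1{r_i}\Big)f(S')+\frac{f(A\cup O_i)}{r_i}\ge\theta-p\Delta+\frac{G_i}{r_i}.$$

This set was rejected, so $p\Delta\ge H/R$. Thus $q\le K\Delta/H<L$, which forces $q=|B|$. □

**Lemma 7.** *Fix $m,c$ and $\eta>0$. Let $\Theta$ be a ladder with $b\le J$ such that*

$$1-\theta_{j-1}-m(\theta_j-\theta_{j-1})\ge\eta\quad\text{for all }j\in[b]. \tag{8}$$

*Consider a run of lines 2–7 of DLC that starts with $|A|\le1$ and $f(A)\ge\theta_0$. Suppose test $j$ is sharp at $\theta_j$ for all $j\in[b]$. If $\sigma$ is small enough and $k\ge1/\sigma$, the output $S$ satisfies*

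$$\mathbb E[f(S)]\ge g_\Theta(\kappa)-O\big(\sigma+b/(\sigma k)\big).$$

*The expectation is over line 5 only, and the constants depend only on $m,c,\eta$.*

*Proof.* Consider a level $j\le b$, and put $\Delta=\theta_j-\theta_{j-1}+\zeta$. At its start, $f(A)\ge\theta_{j-1}-\zeta=\theta_j-\Delta$. By Eq. (8), $1-\theta_j\ge\eta$, and the quantity $H$ in Lemma 6 is at least $\eta-O(\sigma)\ge\eta/2$. Also $K\Delta/H=O(k)<L$. Line 3 therefore finds a block $B_0$ with $|B_0|\le c+2K\Delta/\eta$.

Now consider one round of line 4. The set $A\cup B$ has been accepted, so Lemma 1 gives a part $P$ with

$$f(A\cup(B\setminus P))\ge\theta_j-\Delta',\qquad \Delta'=\zeta+\Delta/\ell=O(\sigma).$$

Apply Lemma 6 to this base set and $\Delta'$. Now $H\ge(1-O(\sigma))(1-\theta_j)$. Since $|P|\ge|B|/\ell-1$, the new block has size at most

$$\Big(1-\frac1\ell\Big)|B|+\frac{1+O(\sigma)}{\ell}\cdot\frac{K\Delta}{1-\theta_j}+O(1).$$

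After $T$ rounds, the initial size contributes at most $|B_0|/\ell\le c+O(\sigma)K\Delta$. Summing the geometric series, and using $K=(1+O(\sigma))k/\kappa$, shows that the final block $B_j$ satisfies

$$|B_j|\le(1+O(\sigma))\frac{k}{\kappa}(z_j-z_{j-1})+O(1/\sigma). \tag{9}$$

If DLC completes the first $b$ levels, its output has value at least $\theta_b-\zeta\ge g_\Theta(\kappa)-\zeta$.

Otherwise it stops in line 5 of a level $j\le b$. Put $p=(k-|A|)/|B_j|\in(0,1]$ and $z=z_{j-1}+p(z_j-z_{j-1})$. By Lemma 1,

$$\mathbb E[f(S)]\ge(1-p)\theta_{j-1}+p\theta_j-\zeta=g_\Theta(z)-\zeta.$$

On the other hand, Eq. (9) gives

$$k=|A|+p|B_j|\le1+(1+O(\sigma))kz/\kappa+O(b/\sigma).$$

Hence $z\ge\kappa-O(\sigma+b/(\sigma k))$. The lemma follows because $g_\Theta$ is non-decreasing and 1-Lipschitz. □

**Theorem 2.** *Fix $\epsilon,m,c$ and $\eta>0$. There are $\sigma$ and $k_0$ such that DLC has ratio at least $\rho-\eta$ for every $k\ge k_0$, every submodular $f$, every partition and every monotone noise with level $\epsilon$. It uses $O(\log k)$ rounds, messages of $O(k)$ items, and $O(n^ck^{c+8}\log^3n)$ evaluations.*

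*Proof.* There are at most $1+J(1+T)=O(\log k)$ rounds. A broadcast consists of $A$ and $B$. Each machine needs to return only its smallest candidate, and only if that has at most $L$ items.

A successful pass of Compress reduces $|B|$ by at least $(c+1)\lfloor|B|/q\rfloor-c\ge|B|/(2L)$. A call thus makes $O(L\log n)$ passes, each with at most $L^{c+1}(n+1)^c$ tests. There are $O(\log k)$ calls, and each test uses $N$ evaluations. This gives the stated costs.

We prove the ratio $\rho-3\eta$, which suffices because $\eta$ is arbitrary. Assume $\eta<\rho$, and condition on the event of Lemma 5. If $\theta_0>\rho-\eta$, the item $v^*$ is already good enough. Otherwise, let $b$ be the first index with $\theta_b>\rho-\eta$. It exists because $\theta_J\ge kf_{\max}\ge1$. For $j\in[b]$ and small $\sigma$,

$$1-\theta_{j-1}-m(\theta_j-\theta_{j-1})\ge1-(\rho-\eta)\big(1+m(\lambda e^\sigma-1)\big)\ge\eta/2,$$

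where we used $\rho\,(1+m(\lambda-1))\le1$. In particular, $\theta_b\le1-\eta/2$, so $\Theta=(\theta_0,\dots,\theta_b)$ is a ladder.

If $\kappa>z_b$, then $g_\Theta(\kappa)=\theta_b>\rho-\eta$. Otherwise Lemma 2, with $\lambda e^\sigma$ in place of $\lambda$, gives $g_\Theta(\kappa)\ge\Phi_{\lambda e^\sigma}(u)$ for some $u\le1-\eta/2$. By uniform continuity, this is at least $\Phi_\lambda(u)-\eta\ge\rho-\eta$ for small $\sigma$.

Choose $\sigma$ small, and then $k_0$ large. As $b\le J=O(\log k)$, Lemma 7 loses at most $\eta$. The failure probability in Lemma 5 loses at most another $\eta$. □

**Remark 2.** *Let $c<a<c+1$. Among algorithms using $n^ak^{O(1)}$ evaluations on sets of size at most $n/m+k^{O(1)}$, the optimal ratio as $k\to\infty$ is exactly $\rho$.*

This follows from Theorem 2 with a balanced partition and Theorem 1 with large $d$. For example, take $\epsilon=0.01$ and $m=10$. By Remark 1, $\rho>0.62$ for large $c$. Eq. (2), obtained in two rounds under a margin, gives about $0.062$.

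The same lemmas determine what an oracle with very few possible answers is worth.

**Corollary 1.** *Let $m=1$, and let the oracle reveal only which of $b$ thresholds $f(S)$ reaches. The thresholds are fixed fractions of OPT in $(0,1)$. With the evaluation budget of Remark 2 and the best choice of fractions, the optimal ratio as $k\to\infty$ is*

$$1-(1+\kappa/b)^{-b}.$$

*In particular, a single pass/fail test gives $c/(2c+1)$.*

*Proof.* The ladder $\theta_j=1-(1+\kappa/b)^{-j}$ has $z_b=\kappa$. Lemma 7, with $A=\emptyset$ and the oracle's $b$ tests, attains the ratio.

Conversely, take any ladder with $\theta_0=0$, and let $x=g_\Theta(\kappa)$. Put $\theta_j'=\min\{\theta_j,x\}$ and $a_j=(1-\theta'_{j-1})/(1-\theta'_j)$. Definition 4 gives $\sum_j(a_j-1)\le\kappa$. By the inequality of arithmetic and geometric means, $1/(1-x)=\prod_ja_j\le(1+\kappa/b)^b$. Apply Lemma 4 with $\theta_{b+1}=2$. □

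## V. Theoretical Analysis for Non-submodular Objectives

Fix $\epsilon$ and $\gamma\in(0,1]$. Let $0\le\alpha\le\gamma$, with $\alpha=1$ if $\gamma=1$. The parameters $\alpha$, $m$ and $k$ may now vary freely. Define

$$r^*=\begin{cases}\alpha+k^{\gamma-1},&m=1,\\ \alpha/m+1/k,&m\ge2,\end{cases}\qquad \psi(s)=\max\{\alpha s,s^\gamma\}.$$

Theorems 3 and 4 show that $r^*$ is the optimal order. The following lemma replaces Lemma 1 for removing items.

**Lemma 8.** *If $f$ has ratios $(\alpha,\gamma)$ and $|B|=s\ge2$, then some pair $D\subseteq B$ satisfies $f(B\setminus D)\ge(1-4/\psi(s))f(B)$.*

*Proof.* Add the items of $B$ in uniformly random order. Let $e_i$ be the expected $i$-th increment, and let $r_t=e_{s-t+1}+\dots+e_s$. It suffices to show $\psi(s)r_2\le4f(B)$.

The first condition of Definition 1 gives $e_i\ge\alpha e_{i'}$ for $i\le i'$. Hence $f(B)\ge\alpha(s-1)\max\{e_{s-1},e_s\}\ge\alpha sr_2/4$.

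Applying the second condition to the last $t$ items gives $t(r_t-r_{t-1})\ge\gamma r_t$. Since $r_s=f(B)$,

$$r_2\le f(B)\prod_{t=3}^s\Big(1-\frac\gamma t\Big)\le f(B)\Big(\frac3{s+1}\Big)^\gamma\le\frac{3f(B)}{s^\gamma}.$$

The two bounds together prove the lemma. □

**Theorem 3.** *For objectives with ratios $(\alpha,\gamma)$ under monotone noise, the ratio $\Omega(r^*)$ is attainable on every partition, using $n^{O(1)}$ evaluations and messages of $k^{O(1)}$ items. The constants depend only on $\epsilon$ and $\gamma$.*

*Proof.* Normalize $\mathrm{OPT}=1$, so that $f_{\max}\ge\gamma/k$. For bounded $k$, output $\{v^*\}$. Otherwise use $\sigma=1$, $c=1$ and $L=n$, and treat each level $j$ separately.

Each machine runs Compress$(\emptyset,V_i,j)$. If the smallest result has at most $(8k/\gamma)^{1/\gamma}$ items, continue Compress from that block with pool $V$. Each further pass takes one round, because $|C|\le1$. Regard $\{v^*\}$ as the block of level 0. Output the final block of the highest level whose block has at most $k$ items.

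Condition on the event of Lemma 5, and write $\theta=\theta_j$. Suppose Compress stops at a block $B$ with $s=|B|\ge2$, and its pool contains a set $Y$ with $|Y|\le k$ and $f(Y)\ge2\theta$. By Lemma 8, removing some pair leaves a set $S'$ with $f(S')\ge\theta(1-\zeta-4/\psi(s))$. By Definition 1, adding at most one item of $Y$ then gives value at least

$$\Big(1-\frac\gamma k\Big)f(S')+\frac\gamma kf(Y)\ge\theta-\theta\zeta-\frac{4\theta}{\psi(s)}+\frac{\gamma f(Y)}{2k}.$$

This set was rejected. For $k\ge2/\gamma$, we have $\theta\zeta\le\gamma f(Y)/(4k)$. Therefore

$$\psi(s)\le\frac{16k\theta}{\gamma f(Y)}. \tag{10}$$

Put $\tau=\gamma\psi(k)/(16k)$ if $m=1$, and $\tau=\gamma\alpha/(16m)$ otherwise. Adding the sets $O_i=O\cap V_i$ one after another gives $\sum_if(O_i)\ge\alpha$. In both cases, some $i$ thus has $f(O_i)\ge2\tau$.

Consider a level $j\ge1$ with $\theta_j\le\tau$. Machine $i$ does not fail, and Eq. (10) with $Y=O_i$ bounds its block size by $(8k/\gamma)^{1/\gamma}$. After the continuation, Eq. (10) with $Y=O$ gives $\psi(|B|)\le\psi(k)$, so $|B|\le k$.

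By Lemma 5, the output has value at least $(1-\zeta)\max\{\theta_0,\tau/(\lambda e)\}$, and $\theta_0=\Omega(1/k)$. This is $\Omega(r^*)$. □

**Theorem 4.** *Fix an integer $d\ge1$. Suppose an algorithm makes at most $n^d$ evaluations, each on a set with at most $k^d$ items outside a single $V_i$. For some $n$, its ratio is $O(r^*)$ on an instance with ratios $(\alpha,\gamma)$, a balanced partition and rounding. The constant depends only on $\epsilon,\gamma,d$.*

*Proof.* In each case we construct a function $f'$ with ratios $(\alpha,\gamma)$ and a step $\Gamma=O(r^*)$. Set $\theta_0=\Gamma/(\lambda-1)$, $f(\emptyset)=0$, and $f(S)=\theta_0+f'(S)$ for $S\ne\emptyset$. Such an offset is also used in [8]. It is submodular, so it preserves the ratios. Round $f$ to the grid $\theta_0+j\Gamma$, which satisfies Definition 3. The oracle then reveals only $\lfloor f'(S)/\Gamma\rfloor$. We may assume $k\ge3$.

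*Case $m=1$.* Let $n=k^6$, $\nu=2d+2$ and $w_t=\max\{\alpha,t^{\gamma-1}\}$. Let $h(x)$ be $\nu/k$ times the sum of the first $x$ terms of the periodic sequence

$$w_k,\dots,w_1,\ w_k,\dots,w_1,\ \dots$$

All terms lie in $[\alpha,1]$, so $h(|S|)$ satisfies the first condition of Definition 1.

For the second condition, let $W_t=(w_1+\dots+w_t)/t$. Since $w_i\le w_t(i/t)^{\gamma-1}$ for $i\le t$, we have $W_t\le w_t/\gamma$. The sequence is non-decreasing within each period, and $W_k\le W_t$. Hence any window starting at $w_t$ has average at most $W_t\le w_t/\gamma$, as required.

Put $\Gamma=h(k)$, so that $\nu/k\le\Gamma\le\nu w_k/\gamma$. Let $b=\lceil1/\Gamma\rceil\le k$. For a uniformly random $k$-set $O$, define

$$f'(S)=\min\{h(|S|)+|S\cap O|/k,\ b\Gamma\}.$$

Then $\mathrm{OPT}\ge f(O)\ge1$. The last increment of each period of $h$ is $\nu/k$. Thus

$$\lfloor f'(S)/\Gamma\rfloor=\min\{\lfloor|S|/k\rfloor,b\}$$

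unless $|S|<bk\le k^2$ and $|S\cap O|\ge\nu$. This exception has probability at most $(k^3/n)^\nu=n^{-d-1}$. Outside it, a feasible set has $f'(S)<2\Gamma$. By Lemma 3, the ratio is at most $\theta_0+2\Gamma+2/n=O(r^*)$.

*Case $m\ge2$.* Give each machine $n_0=\max\{m,k^{2d+2}\}$ items, and let $\nu=4d+2$. Deal $k$ places to machines $1,\dots,m$ cyclically. Form $O$ by filling each machine's places with distinct uniformly random items of that machine. Let $u$ and $v$ count the items of $S\cap O$ on odd and even machines, respectively.

We use a smoothed version of the two-part function of [4]. For $\gamma<1$, put $\beta=\ln(1/\gamma)$ and

$$h(u,v)=-\frac1\beta\ln\frac{e^{-\beta u}+e^{-\beta v}}2,\qquad f'(S)=\frac{\alpha(u+v)+(1-\alpha)h(u,v)}k.$$

For $\alpha=\gamma=1$, omit the term containing $h$.

The function $h$ is concave and lies between $\min\{u,v\}$ and $\min\{u,v\}+(\ln2)/\beta$. Its derivative $\partial_uh=1/(1+e^{\beta(u-v)})$ lies in $[0,1]$, and retains at least a fraction $e^{-\beta}=\gamma$ of its value over a unit step in $u$. The same holds for $v$. Each unit gain is thus at least $\gamma$ times the corresponding derivative, while concavity bounds any joint gain by the linear approximation. This proves the second condition of Definition 1. The first holds because items of $O$ have gains in $[\alpha/k,1/k]$ under $f'$, and other items have gain 0.

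Any three consecutive places include machines of both parities. Hence $\mathrm{OPT}\ge\lfloor k/3\rfloor/k\ge1/5$.

Consider a set $S$ with at most $k^d$ items outside $V_i$. Every feasible set is of this kind. These items include $\nu$ members of $O$ with probability at most $(k^{d+1}/n_0)^\nu\le n_0^{-2d-1}$. Otherwise $u+v\le k/m+1+\nu$ and $\min\{u,v\}\le\nu$. For a suitable constant $C'$, this gives

$$f'(S)<\Gamma:=\alpha/m+C'/k,$$

and the oracle's answer does not depend on $O$. Since $n^d\le n_0^{2d}$, Lemma 3 bounds the ratio by $5(\theta_0+\Gamma)+2/n_0=O(r^*)$. □

**Remark 3.** *For fixed $\epsilon$ and $\gamma$, under monotone noise:*

1) *on $m\ge2$ machines with an arbitrary partition, the order $\max\{\alpha/m,\gamma/k\}$ of Eq. (2) is optimal in the model of Theorem 4, for any number of rounds;*
2) *the greedy algorithm, POSS, PONSS, DPOSS and DPONSS have worst-case ratio $O(1/k)$ with polynomially many evaluations, even for submodular $f$.*

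For the second statement, these algorithms evaluate only sets of size $O(k)$. They therefore satisfy the hypothesis of Theorem 4 for every partition, and we may apply it with $m=k$ and $\alpha=\gamma=1$. Evaluating sets far larger than the budget, as DLC does, is necessary for a constant ratio.

## VI. Conclusion

We have determined the optimal ratio for large-scale submodular subset selection under monotone noise, and its order for objectives with ratios $(\alpha,\gamma)$. Memory limits which value levels an algorithm can cross. The evaluation budget limits how few items it can use to cross them. DLC meets both limits.

The exact result is asymptotic in $k$. We have not optimized the polynomial dependence on $k$ or tested DLC empirically. It remains open whether the results extend to matroid constraints, or to rounding combined with persistent random noise.
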